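# The Power of the Pool: Minimax Rates for Bandit Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit importance sampling (BIS) picks $N$ points, one at a time, from a pool of $M$ proposals. It evaluates a black-box density only at those points and gives them the usual self-normalized weights. Existing theory shows that this selection preserves consistency. We determine how much it can gain. For independent proposals in dimension $d$, a weight function of Hölder smoothness $\beta>1$, and the maximum mean discrepancy of a Matérn kernel of order $\nu>1$, the minimax error over all bandit strategies is of order

$$N^{-1/2}\big(m^{-\nu/d}+N^{-\beta/d}\big),\qquad m=\max\{1,\ \min(M,N)^2/N\}.$$

This holds for all $N$ and $M$, with no logarithmic gap. When $\nu>\beta$, BIS can therefore match the best possible method using $N$ evaluations while leaving out only a vanishing fraction of its proposals. For the Gaussian kernel, a pool of size $N^{1/2+\epsilon}$ suffices. Feedback is essential, since a rule that ignores its evaluations needs a pool of order $N$. At the threshold $M\sim\lambda\sqrt N$, we find the exact optimal constant for every positive continuous weight function.

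## 1 Introduction

In many Bayesian problems, one evaluation of the posterior density requires a simulator run or a large matrix factorization. The number of evaluations is then the cost that matters. Importance sampling fits such a budget well, since $N$ evaluations give $N$ weighted samples. With independent proposals, however, its error decays as $N^{-1/2}$ no matter how smooth the target is.

Matsubara, Duncan, Cotter and Zygalakis (2025) proposed to optimize the samples themselves. Their method, BIS, keeps a pool of $M$ unevaluated proposals. At each step a bandit strategy takes one of them, the target is evaluated there, and a fresh proposal fills the gap. They report large empirical gains. For independent proposals they prove an error bound of order $(N+M)^{-1/2}+M/(N+M)$, valid for every strategy.

That bound cannot tell a good strategy from a bad one, and it never beats the Monte Carlo rate. Three questions remain. Can selection alone improve the rate? How large must the pool be? Must the strategy learn from its evaluations, or would a good space-filling rule do as well?

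**Contribution.** We answer all three questions.

- Theorem 1 gives the minimax error of BIS for every $N$ and $M$. Selection starts to improve the rate once $M\gg\sqrt N$. For $\nu>\beta$ it reaches the information-theoretic limit at $M\asymp N^{(1+\beta/\nu)/2}$.
- Theorem 2 shows that strategies without feedback cannot reach that limit unless $M\gtrsim N$.
- Theorem 3 gives the exact optimal error at $M\sim\lambda\sqrt N$, assuming no smoothness beyond continuity.

For example, take $d=2$, $\beta=4$, the Gaussian kernel and $M=N^{0.6}$. The earlier guarantee is $N^{-0.4}$, and no strategy without feedback beats $N^{-0.9}$. Our strategy attains $N^{-2.5}$, which no method with $N$ evaluations can improve.

The difficulty is that BIS makes only yes-or-no decisions. Each decision moves the estimate by about $1/N$, far more than the error we aim for. A weight is also revealed only after its point has been selected for good.

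**Scope.** We count evaluations of the target and no other computation. Our strategy is built to determine the optimal rate, and we make no claim about its practical efficiency. The constants depend on the dimension and on bounds for the weight function. Thus the results do not quantify the gain from taking $M\gg N$ when a target is highly concentrated.

**Structure.** Section 2 recalls BIS and the error metric, and Section 3 sets up the minimax problem. Section 4 states the results, and Section 5 constructs the optimal strategy. Sections 6 and 7 discuss related work and open problems. The supplement contains the proofs.

## 2 Background

### 2.1 Bandit Importance Sampling

Let $p=q/Z$ be a density on $\Theta=[0,1]^d$, let $u$ be a proposal density, and call $w=q/u$ the *weight function*. Given proposals $\theta_1,\theta_2,\dots$, the pool starts as $\{\theta_1,\dots,\theta_M\}$. At step $n$, one point $\theta_n^*$ leaves the pool, $w(\theta_n^*)$ is evaluated, and $\theta_{M+n}$ enters. The output after $N$ steps is the probability measure $p_N$ given by

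$$p_N(f)=\frac{\sum_{n=1}^N w(\theta_n^*)f(\theta_n^*)}{\sum_{n=1}^N w(\theta_n^*)}.$$

Selecting the points in order of arrival gives ordinary importance sampling.

### 2.2 Maximum Mean Discrepancy

For a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H$, let

$$\mathrm{MMD}(p,p_N)=\sup_{\|f\|_{\mathcal H}\le1}|p(f)-p_N(f)|.$$

For the Matérn kernel of order $\nu$, the space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\Theta)$ with an equivalent norm. We identify the two. We refer to a fixed Gaussian kernel as the case $\nu=\infty$. Its space embeds continuously in every $H^s(\Theta)$.

## 3 General Framework

**Setup.** Fix $B\ge2$, $\beta>1$ and $\nu>1$. The proposals are i.i.d. from a known density $u$ with $1/B\le u\le B$. The unknown weight function lies in

$$\mathcal W=\{w:\ w\ge 1/B,\ \|w\|_{C^\beta}\le B\}.$$

With $k=\lceil\beta\rceil-1$, this norm is the largest of the sup norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. For uniform $u$, this is an assumption on $q$ itself. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,\beta,B$ and the kernel.

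**Definition 1 (Strategy).** A *strategy* chooses $\theta_n^*$ from the current pool using the proposals seen so far, the values $w(\theta_1^*),\dots,w(\theta_{n-1}^*)$, and independent randomness. It is *blind* if it does not use the values of $w$.

Every strategy is an instance of BIS, whose selection criterion can be taken to be the indicator of the chosen point. The minimax error is

$$\mathcal R(N,M)=\inf_{\text{strategies}}\ \sup_{w\in\mathcal W}\ \mathbb E\,\mathrm{MMD}(p,p_N).$$

We write $\mathcal R_{\rm blind}(N,M)$ for the infimum over blind strategies. Throughout,

$$m=\max\{1,\ \min(M,N)^2/N\}.$$

## 4 Convergence Guarantee

### 4.1 Minimax Rate

**Theorem 1.** *Let $1<\nu<\infty$. For all $N,M\ge1$,*

$$\mathcal R(N,M)\asymp N^{-1/2}\big(m^{-\nu/d}+N^{-\beta/d}\big).$$

*The lower bound $N^{-1/2}m^{-\nu/d}$ holds for each single $w\in\mathcal W$, even for a rule that knows $w$ and all the proposals in advance.*

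To interpret $m$, divide $\Theta$ into $K$ cells. The number of proposals in a cell fluctuates by about $\sqrt{N/K}$, so repairing every cell means leaving out about $\sqrt{NK}$ points. A pool of size $M$ can afford this when $K\lesssim m$. The first term in the rate is the noise left at finer scales. The second is the cost of not knowing $w$.

### 4.2 Necessity of Feedback

Our benchmark is a version of the classical bounds of Bakhvalov (1959). Its proof is included for completeness.

**Proposition 1.** *Let $1<\nu\le\infty$. Suppose a randomized method evaluates $q$ at $N$ freely and adaptively chosen points. Suppose it returns $N$ points with arbitrary weights summing to one. Then its worst-case expected MMD over $\mathcal W$ is $\gtrsim N^{-1/2-\min(\nu,\beta)/d}$.*

For blind strategies, the number $m$ replaces $N$ in the gain over Monte Carlo.

**Theorem 2.** *Let $1<\nu\le\infty$. For all $N,M\ge1$,*

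$$\mathcal R_{\rm blind}(N,M)\gtrsim N^{-1/2}\,m^{-\min(\nu,\beta)/d}.$$

**Corollary 1.** *Let $\beta<\nu\le\infty$, so that the benchmark rate is $N^{-1/2-\beta/d}$.*

1. *For $\nu<\infty$, BIS can attain this rate if and only if $M\gtrsim N^{(1+\beta/\nu)/2}$.*
2. *For the Gaussian kernel, BIS can attain it whenever $M\ge N^{1/2+\epsilon}$ for a fixed $\epsilon>0$, with a constant depending on $\epsilon$.*
3. *In both cases, a blind strategy can attain it only if $M\gtrsim N$.*

**Remark 1 (Halton proposals).** Theorem 1 can fail for the Halton sequence, which is the default of Matsubara et al. Let $d\ge2$, $w=u=1$, and let $N$ be odd. The second coordinates of the first $N+M$ Halton points lie in $3^{-k}\mathbb Z$ for some $3^k\le3(N+M)$. Any $N$ of them have a sum that differs from $N/2$ by at least $3^{-k}/2$. Every strategy therefore has Matérn MMD $\gtrsim 1/(N(N+M))$. With $M=N$ and $\min(\nu,\beta)>3d/2$, independent proposals permit a strictly faster rate.

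### 4.3 Exact Constant at the Threshold

In this subsection, $\kappa$ is any continuous kernel and $w$ is any positive continuous function. Put $\kappa_p=\int\kappa(\cdot,\theta)p(\theta)\,d\theta$ and

$$\Phi(\theta)=Z^{-1}w(\theta)\big(\kappa(\cdot,\theta)-\kappa_p\big)\in\mathcal H .$$

Let $\mathcal K$ be the closed convex hull of $\Phi(\Theta)$. Let $\mathbb G$ be the centered Gaussian element of $\mathcal H$ with the covariance of $\Phi(\theta_1)$, and set

$$\Gamma(\lambda)=\mathbb E\operatorname{dist}(\mathbb G,\lambda\mathcal K).$$

**Theorem 3.** *Let $M/\sqrt N\to\lambda\in[0,\infty)$. Every sequence of strategies satisfies*

$$\liminf_{N\to\infty}\sqrt N\,\mathbb E\,\mathrm{MMD}(p,p_N)\ge\Gamma(\lambda).$$

*One sequence of strategies, the same for all $w$, has limit exactly $\Gamma(\lambda)$. Moreover, $\Gamma(\lambda)\to0$ as $\lambda\to\infty$.*

The value $\Gamma(0)=\mathbb E\|\mathbb G\|_{\mathcal H}$ is the constant of ordinary importance sampling.

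## 5 An Optimal Bandit Strategy

We now construct the strategy for Theorem 1. Ordinary importance sampling suffices if $M\le\sqrt N$ or $N$ is bounded. Assume therefore that $M>\sqrt N$ and that $N$ is large. Put

$$s=\nu+d/2,\qquad L=\lfloor\min(M,N)/2\rfloor,\qquad \eta=N^{-\beta/d}.$$

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil s\rceil$, and let $D=\dim\mathcal P$.

The strategy accepts the first $N-L$ proposals, which we call the *head*. It spends the last $L$ selections on cancelling their error, in $O(\log N)$ stages. Each stage solves a convex problem, rounds the solution, and evaluates the chosen points. The next stage works at a finer resolution. It corrects both the rounding error and the observed error in the predicted weights.

### 5.1 Surrogate and Objective

Let $n=\lfloor N/4\rfloor$. Take any $\hat w\in\mathcal W$ that agrees with $w$ at $\theta_1,\dots,\theta_n$. Estimate $\mu(f)=\int fq$ by

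$$\hat\mu(f)=\int \hat wfu+\frac1n\sum_{i=n+1}^{2n}\big(w(\theta_i)-\hat w(\theta_i)\big)f(\theta_i).$$

Both quantities depend only on the head. Define

$$F=\{f:\ \|f\|_{\mathcal H}\le1,\ \hat\mu(f)=0\}.$$

Because the weights are self-normalized, it is enough to make $\sum_{n\le N}(wf)(\theta_n^*)$ small uniformly on $F$.

### 5.2 Hyperparameters

Fix $a=\lceil\nu+4\beta\rceil$ and $\gamma>0$ such that

$$2\gamma<\min\{1/4,\ (\beta-1)/d,\ (\nu-1)/d,\ d/\nu\}.$$

The proof fixes four tuning constants: large integers $T,t_*$ and small numbers $\omega,\omega'\in(0,1/2]$.

Let $h$ be the smallest power of $1/2$ with $G_0:=h^{-d}\le\omega'L$. Let $\delta_{\min}$ be the largest power of $1/2$ not exceeding $N^{2\gamma}\eta$. For $r\ge0$, set

$$G_r=2^{-rd}G_0,\qquad \delta_r=\max\{2^{-ar}h,\delta_{\min}\},\qquad h_r=2^{\lfloor\gamma r\rfloor}h,\qquad t_r=t_*r .$$

The last stage $r_*$ is the first $r$ with $G_r\le N^{1/4}$. Since $\sqrt N\lesssim G_0\le N$, for large $N$ we have

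$$\delta_{\min}=o(h),\qquad \delta_0=h,\qquad \delta_{r_*}=\delta_{\min},\qquad G_{r_*}\asymp N^{1/4},\qquad t_{r_*}\lesssim\log N. \tag{1}$$

### 5.3 Switches

A *switch* is a pair of disjoint sets $A^+,A^-$ of pool points, of equal size. Exactly one of the two sets will be selected. Its predicted effect is

$$v(f)=\sum_{\theta\in A^+}(\hat wf)(\theta)-\sum_{\theta\in A^-}(\hat wf)(\theta).$$

We build switches whose effect resembles moving a point by a distance of about $\delta_r$. This distance can be far smaller than any gap between proposals.

After the head, the pool contains $\theta_{N-L+1},\dots,\theta_{N+L}$. The first $n'=\lfloor\omega L\rfloor$ of these form the *auxiliary batch*. The other $n_0=2L-n'$ form the *main batch*.

For each $r=1,\dots,r_*$, deal auxiliary points in order into $T$ disjoint *layers*. Their sizes are independent Poisson variables of mean $n'/(4Tr^2)$. If the auxiliary batch runs out, finish arbitrarily.

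For each layer of stage $r$, divide $\Theta$ into $G_r$ dyadic cubes. In each cube $Q$, fix a dyadic subcube $Q^\circ$ of side $h_r$, with center $z$. If $Q^\circ$ holds at least $t=t_r$ points of the layer, build one switch as follows.

1. Choose $t$ of those points at random and call them $\vartheta_1,\dots,\vartheta_t$. Let $c_i$ be the center of the dyadic cube of side $\delta_r$ containing $\vartheta_i$.
2. Define the features
$$\phi_0(\theta)=\frac{\hat w(\theta)-\hat w(z)}{h_r},\qquad \phi_\alpha(\theta)=\hat w(\theta)\Big(\frac{\theta-z}{h_r}\Big)^\alpha\quad(1\le|\alpha|\le\lceil s\rceil).$$
3. Using only $c_1,\dots,c_t$, find a nonzero $\sigma\in\{-1,0,1\}^t$ with
$$\sum_i\sigma_i=0,\qquad \max_\alpha\Big|\sum_i\sigma_i\phi_\alpha(c_i)\Big|\le\frac{\delta_r}{t\,h_r}. \tag{2}$$
Set $A^\pm=\{\vartheta_i:\sigma_i=\pm1\}$.

Such a $\sigma$ exists by the pigeonhole principle. The features are bounded by a constant on $Q^\circ$, and $\delta_r/h_r\ge2^{-(a+1)r}$. Classify the subsets of $\{1,\dots,t\}$ by their size and by their feature sums, to the precision in (2). There are at most $(t+1)(Ct^22^{(a+1)r})^D$ classes. For large $t_*$, this is less than $2^t$ for every $r\ge1$. Take the difference of the indicators of two subsets in one class.

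Thus the leading digits of the points cancel. Their trailing digits $\vartheta_i-c_i$ were never inspected, so they remain random. This keeps the effect of a switch from being too small.

### 5.4 Selection Rule

At every moment, the strategy can compute the *residual*

$$\Psi(f)=\sum_{\theta\text{ selected}}(wf)(\theta)+\frac12\sum_{\text{unset switches}}\ \sum_{\theta\in A^+\cup A^-}(\hat wf)(\theta).$$

**Algorithm 1.** Select the head and build all the switches. Let $k=L-\sum_{\text{switches}}|A^+|$.

*Stage 0.* Let $i$ range over the main batch.

1. Find $x\in[0,1]^{n_0}$ with $\sum_ix_i=k$ that minimizes $\sup_{f\in F}\{\Psi(f)+\sum_ix_i(\hat wf)(\theta_i)\}$.
2. In each dyadic cube $Q$ of side $h$, consider the polytope of vectors with entries in $[0,1]$ that preserve $\sum_{\theta_i\in Q}x_i$ and all the sums $\sum_{\theta_i\in Q}x_i(\hat wP)(\theta_i)$, $P\in\mathcal P$. Move to a vertex. The result $x'$ has at most $D+1$ fractional entries per cube.
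3. Order the cubes so that consecutive ones are adjacent. List the fractional entries in that order, with partial sums $X_j$. Round the $j$-th one to $\lfloor X_j\rfloor-\lfloor X_{j-1}\rfloor$.
4. Select the $k$ points whose entry is now one, and update $\Psi$.

*Stage $r=1,\dots,r_*$.* Let $v_j$ be the predicted effects of the switches of this stage.

1. Find $x_j\in[-1,1]$ that minimize $\sup_{f\in F}\{\Psi(f)+\frac12\sum_jx_jv_j(f)\}$.
2. Draw independent signs $y_j$ with means $x_j$.
3. Select $A_j^+$ if $y_j=1$ and $A_j^-$ otherwise, and update $\Psi$.

Exactly $N$ points are selected. Each is in the pool when chosen, and $w$ is evaluated nowhere else.

## 6 Related Work

Matsubara et al. (2025) introduced the framework studied here. Their bounds, like those for quasi-Monte Carlo importance sampling (Dick, Rudolf and Zhu, 2019), inherit their rate from the proposal sequence.

The closest work improves a random sample by discarding or moving points. Dwivedi et al. (2019) and Ezeunala, Jha and Jiang (2026) thin uniform samples online to star discrepancy $\mathrm{polylog}(N)/N$. Bilyk and Steinerberger (2025) and Smirnov and Vershynin (2025, 2026) trade the number of altered points against discrepancy. The scale $\sqrt N$ already appears there, and Lemma 4 below is in the spirit of their lower bounds. Kernel thinning (Dwivedi and Mackey, 2024) compresses a larger sample in MMD. These results concern equal weights and errors no smaller than order $1/N$. Here the weights are unknown until selection, and the error must go below $1/N$.

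Faster rates are known when the weights can be chosen freely. See Novak (1988), Hayakawa, Oberhauser and Lyons (2022), Bandoni, Robert and Stoehr (2026), and Neumayer, Schäfer and Ullrich (2026). Corollary 1 shows that a bandit strategy with a sublinear pool can reach the optimal rate without that freedom.

Our construction borrows several ideas. The estimator $\hat\mu$ is Bakhvalov's control variate. Lemma 3 is a simple case of recovery from random points (Krieg, Novak and Sonnleitner, 2022). Stage 0 uses vertex rounding (Beck and Fiala, 1981; Deville and Tillé, 2004) and systematic sampling (Madow, 1949). Switches draw on partial coloring (Beck, 1981) and differencing (Karmarkar and Karp, 1982; Turner, Meka and Rigollet, 2020). Lemma 2 bounds an $L^1$ analogue of the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015).

## 7 Conclusion

With independent proposals, the value of the pool in BIS is governed by $M^2/N$. For a kernel smoother than the weight function, a sublinear pool gives the best rate available to any method, provided the strategy uses its evaluations.

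We have not treated $\beta\le1$, $\nu\le1$, or unknown smoothness. It also remains open whether a simple criterion, such as the GP-UJB rule of Matsubara et al. with a term for the residual, attains these rates.

---

# Supplementary Material

**Notations.** Let $\mathcal D_j$ be the set of closed dyadic cubes of side $2^{-j}$. Let $\Pi_Q$ be the $L^2(Q)$ projection onto $\mathcal P$, and put $e_Q(\varphi)=\sup_Q|\varphi-\Pi_Q\varphi|$. Write $\operatorname{osc}_Q$ for oscillation on $Q$. Set $f^\sharp=\sum_{|\alpha|\le1}|\partial^\alpha f|$ and $\|f\|_{1,1}=\int f^\sharp$. The $\varepsilon_i$ are independent uniform signs.

## A Preliminary Lemmas

### A.1 Local Approximation and Noise

In this subsection, $\tau\in\{\nu,\nu-1\}$ and $\mathcal B_\tau$ is the unit ball of $H^{\tau+d/2}(\Theta)$.

**Lemma 1.** *Let $\varphi\in\mathcal B_\tau$, $G=2^{jd}$ and $1\le J\le2^j$. With sums over $Q\in\mathcal D_j$:*

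- *(a)* $\sum e_Q(\varphi)^2\lesssim G^{-2\tau/d}$;
- *(b)* $\sum\sup_Q|\varphi|\lesssim G\|\varphi\|_1+G^{1/2-\tau/d}$;
- *(c)* $\sum\operatorname{osc}_Q\varphi\lesssim J^{-1}G\|\varphi\|_1+J^{\tau+d/2}G^{1/2-\tau/d}$.

*Proof.* Sobolev embedding, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling give $e_Q(\varphi)\lesssim2^{-j\tau}|\varphi|_{H^{\tau+d/2}(Q)}$. The squared seminorms sum to $O(1)$, which proves (a).

Equivalence of norms on $\mathcal P$ gives

$$\sup_Q|\Pi_Q\varphi|\lesssim|Q|^{-1}\int_Q|\varphi|. \tag{S1}$$

Together with (a) and Cauchy–Schwarz, this proves (b).

For (c), take $i=\lfloor\log_2J\rfloor$, and let $Q'\in\mathcal D_{j-i}$ contain $Q$. Markov's inequality for polynomials and (S1) give

$$\operatorname{osc}_Q\varphi\lesssim2^{-i}|Q'|^{-1}\int_{Q'}|\varphi|+e_{Q'}(\varphi).$$

Sum over $Q$, noting that each $Q'$ occurs $2^{id}$ times, and apply (a) at level $j-i$. ∎

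**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. from $u$, or the centers of all the cubes of one dyadic level. For $0<\Lambda\le n$,*

$$\mathbb E\sup_{\varphi\in\mathcal B_\tau}\Big\{\sum_i\varepsilon_i\varphi(z_i)-\Lambda\|\varphi\|_1\Big\}\lesssim\sqrt n\,(\Lambda^2/n)^{-\tau/d}.$$

*Proof.* Let $j_0$ be the first level with $2^{j_0d}\ge n$, and let $n_Q$ count the points in $Q$. For $Q\in\mathcal D_j$ with $j\le j_0$ and parent $Q'$, define

$$A_Q=\sup_Q|\Pi_Q\varphi-\Pi_{Q'}\varphi|,\qquad W_Q=\sup\Big\{\sum_{z_i\in Q}\varepsilon_iP(z_i):\ P\in\mathcal P,\ \sup_Q|P|\le1\Big\}.$$

At the root, set $\Pi_{Q'}\varphi=0$. Telescoping gives

$$\sum_i\varepsilon_i\varphi(z_i)\le\sum_{j\le j_0}\sum_{Q\in\mathcal D_j}A_QW_Q+\sum_{Q\in\mathcal D_{j_0}}n_Qe_Q(\varphi).$$

At level $j_0$ we have $\mathbb E\sum n_Q^2\lesssim n$. By Lemma 1(a), the last sum has expected supremum $\lesssim n^{1/2-\tau/d}$. This is within the claimed bound because $\Lambda\le n$.

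At level $j$, (S1) and Lemma 1(a) give

$$\sum_Q A_Q\lesssim2^{jd}\|\varphi\|_1,\qquad \sum_Q A_Q^2\lesssim2^{-2j\tau}.$$

Fix $b>2+8\tau/d$. Since $n|Q|\ge2^{-d}$, Khintchine's inequality for a basis of $\mathcal P$ gives $\mathbb EW_Q^b\lesssim\mathbb E n_Q^{b/2}\lesssim(n|Q|)^{b/2}$.

Put $x_j=\Lambda^2/(n2^{jd})$. Let $\lambda_j=c\Lambda2^{-jd}x_j^{-1/4}$ if $x_j\ge1$, and $\lambda_j=0$ otherwise. Split $W_Q\le\lambda_j+(W_Q-\lambda_j)_+$. Since the $x_j$ are geometric, the terms $\lambda_j$ contribute at most $\Lambda\|\varphi\|_1$ when $c$ is small.

For $x_j\ge1$ we have $\lambda_j=c\,x_j^{1/4}\sqrt{n|Q|}$ and $(W_Q-\lambda_j)_+^2\le W_Q^b/\lambda_j^{b-2}$. Hence at every level

$$\mathbb E\sum_{Q\in\mathcal D_j}(W_Q-\lambda_j)_+^2\lesssim n\min\{1,x_j^{-(b-2)/4}\}.$$

Now use Cauchy–Schwarz and $2^{-j\tau}=(\Lambda^2/n)^{-\tau/d}x_j^{\tau/d}$. The remaining terms have expected supremum

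$$\lesssim\sqrt n\,(\Lambda^2/n)^{-\tau/d}\sum_jx_j^{\tau/d}\min\{1,x_j^{-(b-2)/8}\}.$$

The sum is bounded by the choice of $b$. ∎

We combine Lemma 2 with three standard comparisons. They hold for any index set and any deterministic offset $O(f)$.

- **Symmetrization.** For independent processes $Y_i$,
$$\mathbb E\sup_f\Big\{\pm\sum_i(Y_i(f)-\mathbb EY_i(f))-2O(f)\Big\}\le2\,\mathbb E\sup_f\Big\{\sum_i\varepsilon_iY_i(f)-O(f)\Big\}.$$
- **Contraction** (Meir and Zhang, 2003). Composing each $y_i(f)$ with a 1-Lipschitz map does not increase $\mathbb E\sup_f\{\sum_i\varepsilon_iy_i(f)-O(f)\}$.
- **Convexity.** That expectation does not increase if the $\varepsilon_i$ are replaced by independent centered variables in $[-1,1]$.

In particular, let $\chi(\theta,y)$ be $B$-Lipschitz in $y$ with $\chi(\theta,0)=0$. For i.i.d. points and $0<\Lambda\le n$,

$$\mathbb E\sup_{f\in\mathcal B_\nu}\Big\{\Big|\sum_i\chi(z_i,f(z_i))-n\int\chi(\cdot,f)\,u\Big|-\Lambda\|f\|_1\Big\}\lesssim\sqrt n\,(\Lambda^2/n)^{-\nu/d}. \tag{S2}$$

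### A.2 The Surrogate

**Lemma 3.** *Put $\eta'=N^\gamma\eta$ and $e_\mu=\sup_{\|f\|_{\mathcal H}\le1}|\hat\mu(f)-\mu(f)|$. Then $\mathbb Ee_\mu\lesssim\eta/\sqrt N$. The probability that $\|w-\hat w\|_\infty>\eta'$ decays faster than any power of $N$, uniformly over $\mathcal W$.*

*Proof.* Divide a dyadic cube $Q$ of side $\ell$ into a large constant number of equal subcubes. Suppose each contains one of $\theta_1,\dots,\theta_n$. By Markov's polynomial inequality, every polynomial of degree less than $\beta$ is then bounded on $Q$ by twice its largest absolute value at those points. Since $w-\hat w$ vanishes at those points, Taylor's theorem gives $\sup_Q|w-\hat w|\lesssim\ell^\beta$. Consequently,

$$\mathbb P\Big(\sup_Q|w-\hat w|>C\ell^\beta\Big)\le Ce^{-cN\ell^d}.$$

A union bound with $\ell^\beta\asymp\eta'$ proves the second claim. Summing the tail bound over dyadic $\ell$ at each point gives $\mathbb E\|w-\hat w\|_2^2\lesssim\eta^2$.

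Given $\hat w$, the functional $\hat\mu-\mu$ is a centered average of $n$ i.i.d. elements of a Hilbert space. Each has second moment $\lesssim\|w-\hat w\|_2^2$. This proves the first claim. ∎

### A.3 What a Small Pool Cannot Remove

Fix a dyadic cube $\Theta'$ and a function $V$ bounded above and below by positive constants on it. Divide $\Theta'$ into $K$ equal dyadic subcubes. In each subcube $Q$, place rescaled copies $b_Q,b_Q'$ of two fixed smooth nonnegative bumps with disjoint supports in its interior.

Let $\psi_Q=b_Q-c_Qb_Q'$, where $c_Q\asymp1$ is chosen so that $\int V\psi_Qu=0$. Any combination of the $b_Q$, or of the $\psi_Q$, with coefficients in $[-1,1]$ has

$$\|\cdot\|_{C^\beta}\lesssim K^{\beta/d},\qquad\|\cdot\|_{H^s}\lesssim K^{s/d}. \tag{S3}$$

This follows by scaling at integer orders and interpolating between them.

**Lemma 4.** *There is $c_1>0$ such that, whenever $m\le c_1N$, some $K\asymp m$ has the following property. For every rule that selects $N$ of $\theta_1,\dots,\theta_{N+M}$, the sums $S_Q=\sum_n(V\psi_Q)(\theta_n^*)$ satisfy*

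$$\mathbb E\sum_Q|S_Q|\gtrsim\sqrt{NK}.$$

*Proof.* Suppose $K,M\le N$. The sum of $V\psi_Q$ over all $N+M$ proposals is centered, with variance $\asymp N/K$ and fourth moment $\lesssim(N/K)^2$. By Hölder's inequality, its mean absolute value is $\gtrsim\sqrt{N/K}$.

Removing one point changes at most one such sum, by $O(1)$. Thus $\mathbb E\sum_Q|S_Q|\ge c\sqrt{NK}-CM$. Since $M\le\sqrt{Nm}$, it suffices to take $K$ comparable to a large constant multiple of $m$. For small $c_1$, the conditions $K,M\le N$ hold. ∎

## B Proofs

### B.1 Proof of the Upper Bound in Theorem 1

**Step 1: Conventions.** In this proof, $c$ and $C$ do not depend on $T,t_*,\omega,\omega'$. Constants hidden in $\lesssim$, and the meaning of "large $N$", may depend on them. We always write $g=\hat wf$.

Let $\Omega$ be the event that $\|w-\hat w\|_\infty\le\eta'$ and the auxiliary batch does not run out. The total layer size is Poisson with mean below $n'/2$, and $n'\gtrsim\sqrt N$. By Lemma 3, $\mathbb P(\Omega^c)$ therefore decays faster than any power of $N$. The MMD is bounded, so $\Omega^c$ is negligible.

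For the analysis, extend the auxiliary batch by fictitious i.i.d. points. This changes nothing on $\Omega$ and makes the layers independent Poisson processes.

For random functions $X,Y$ on $F$ that vanish at $0$, write

$$X\preceq_bY\quad\text{if}\quad\mathbb E\Big[1_\Omega\sup_{f\in F}\big(X(f)-Y(f)\big)\Big]\lesssim b.$$

These suprema are nonnegative. Such relations can be added and chained, and their subscripts add. All estimates on pool points are made conditionally on the head, so $\hat w$ and $F$ are fixed in them.

The error allowances are $\mathcal E=\sqrt N(m^{-\nu/d}+\eta)$ and, for $r\ge1$,

$$\mathcal E_r=t_r^{C_0}\Big(\delta_rG_r^{1/2-(\nu-1)/d}+G_r^{1/2}h_r^\nu\Big)+2^{-r}\sqrt N\eta ,$$

where $C_0=C_0(d,\nu)$ is large. We claim that

$$G_0^{1/2-\nu/d}\lesssim\mathcal E,\qquad\sum_{r=1}^{r_*}\mathcal E_r\lesssim\mathcal E. \tag{S4}$$

The first bound holds because $m\lesssim G_0\le N$. For the second, use $\delta_r\le2^{-ar}h+\delta_{\min}$. The bracket in $\mathcal E_r$ is then at most

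$$G_0^{1/2-\nu/d}\Big(2^{-r(a+d/2+1-\nu)}+2^{-r(d/2-\gamma\nu)}\Big)+\eta\,N^{2\gamma+\max\{0,\,1/2-(\nu-1)/d\}}.$$

The first part decays geometrically in $r$. In the second part the exponent of $N$ is strictly below $1/2$, which absorbs all logarithms. This proves (S4).

On $\Omega$, every $f\in F$ satisfies

$$|\mu(f)|\le e_\mu,\qquad\Big|\int gu\Big|\le e_\mu+B\eta'\|f\|_1. \tag{S5}$$

The function $1/\hat w$ is bounded in $C^1$. The Poincaré inequality therefore gives $\|f\|_{1,1}\le C\|g\|_{1,1}\le C\|\nabla g\|_1+C|\int gu|$. Since $\eta'\to0$, for large $N$ we obtain

$$\|f\|_{1,1}\le C\|\nabla g\|_1+Ce_\mu\qquad(f\in F). \tag{S6}$$

**Step 2: Linearizing the switches.** Fix one layer of stage $r\ge1$, and write $t,\delta,G$ for $t_r,\delta_r,G_r$. For each of its $G$ cubes $Q$, let $z_Q$ be the center of $Q$, let $v_Q$ be the predicted effect of its switch, and put

$$\zeta_Q=\sum_i\sigma_i(\vartheta_i-c_i),\qquad\text{so that }|\zeta_Q|\le Ct\delta.$$

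Set $v_Q=0$ and $\zeta_Q=0$ if $Q$ has no switch.

Expand $P=\Pi_{Q^\circ}f$ as $\sum_\alpha b_\alpha((\theta-z)/h_r)^\alpha$. Then

$$\hat wP=b_0\hat w(z)+b_0h_r\phi_0+\sum_{\alpha\ne0}b_\alpha\phi_\alpha.$$

The projection is bounded in sup norm and preserves constants. Hence $|b_0|\le C\sup_Q|f|$, and $|b_\alpha|\le Ch_r\sup_Q|\nabla f|$ for $\alpha\neq0$. By (2),

$$\Big|\sum_i\sigma_i(\hat wP)(c_i)\Big|\le C\frac\delta t\sup_Qf^\sharp.$$

Replace $P$ by $f$, and then $c_i$ by $\vartheta_i$. This gives

$$|v_Q(f)-\zeta_Q\cdot\nabla g(z_Q)|\le C\Big(\frac\delta t\sup_Qf^\sharp+t\,e_{Q^\circ}(f)+t\delta\operatorname{osc}_Q\nabla g\Big).$$

The product rule gives

$$\operatorname{osc}_Q\nabla g\le C\sum_{|\alpha|\le1}\operatorname{osc}_Q\partial^\alpha f+CG^{-\min(\beta-1,1)/d}\sup_Qf^\sharp.$$

By (1), the last power of $G$ is at most $t^{-2}$ for large $N$. Apply Lemma 1(b) and (c) to each $\partial^\alpha f$, with $\tau=\nu-1$ and $J=t^2$:

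$$t\delta\sum_Q\operatorname{osc}_Q\nabla g\le C\frac{\delta G}t\|f\|_{1,1}+C\mathcal E_r. \tag{S7}$$

Lemma 1(a) also gives $\sum_Qe_{Q^\circ}(f)\le CG^{1/2}h_r^\nu$. Using Lemma 1(b) once more, we conclude that

$$\sum_Q|v_Q(f)-\zeta_Q\cdot\nabla g(z_Q)|\le C\frac{\delta G}t\|f\|_{1,1}+C\mathcal E_r. \tag{S8}$$

Finally, $\zeta_Q\cdot\nabla g(z_Q)$ is a combination of the values $\partial^\alpha f(z_Q)$, $|\alpha|\le1$, with coefficients bounded by $Ct\delta$. Condition on the $\zeta_Q$. For each $\alpha$, apply contraction and Lemma 2 with $\tau=\nu-1$, $n=G$ and $\Lambda=G/(Ct^2)$. This yields

$$\mathbb E_\varepsilon\sup_{f\in\mathcal B_\nu}\Big\{\sum_Q\varepsilon_Q\,\zeta_Q\cdot\nabla g(z_Q)-\frac{\delta G}t\|f\|_{1,1}\Big\}\lesssim\mathcal E_r. \tag{S9}$$

**Step 3: The error that stage $r$ can correct.** Let $V_r(f)=\frac12\sum_j|v_j(f)|$, summed over all switches of stage $r$. We show that, for large $t_*$,

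$$cT\delta_rG_r\|f\|_{1,1}\preceq_{\mathcal E_r}V_r(f). \tag{S10}$$

The number of points of a layer in $Q^\circ$ is Poisson with mean at least

$$\frac{n'h_r^d}{4BTr^2}\ge\frac{c\,\omega\,2^{\gamma rd}}{\omega'Tr^2}.$$

Choose $\omega'$, after the other three tuning constants, so that this is at least $2t_r$ for all $r\ge1$. By Chebyshev's inequality, each cube then has a switch with probability at least $1/2$.

Condition on the existence of the switch and on $c_1,\dots,c_t$. This fixes $\sigma$. The $\vartheta_i$ remain independent, with densities at most $B^2\delta^{-d}$ on cubes of side $\delta$. Some $\sigma_i$ is nonzero. Thus for each nonzero $x\in\mathbb R^d$, the variable $\zeta_Q\cdot x$ has conditional density at most $C/(\delta|x|)$. It follows that $\mathbb E|\zeta_Q\cdot x|\ge c\delta|x|$.

By (S6) and (S7),

$$
\begin{aligned}
\sum_Q\mathbb E|\zeta_Q\cdot\nabla g(z_Q)|
&\ge c\delta\Big(G\|\nabla g\|_1-\sum_Q\operatorname{osc}_Q\nabla g\Big)\\
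&\ge\Big(c-\frac Ct\Big)\delta G\|f\|_{1,1}-C\mathcal E_r-C\delta Ge_\mu.
\end{aligned}
$$

Lemma 3 gives $\delta G\,\mathbb Ee_\mu\lesssim2^{-r}\sqrt N\eta\le\mathcal E_r$.

The $\zeta_Q$ are independent. Symmetrization, contraction and (S9) therefore let us remove the expectations on the left. The cost is $2(\delta G/t)\|f\|_{1,1}$ and an allowance $\mathcal E_r$. Now apply (S8) and add over the $T$ layers. Since $t\ge t_*$, this proves (S10).

**Step 4: The error that stage $r$ creates.** For each stage $r\ge0$, let $\rho_r$ be the optimal value of its convex problem, and let $\Psi_r$ be the residual after that stage. Let $\Delta_r$ be $\Psi_r$ minus the linear functional inside the supremum, taken at the minimizer. Then

$$\Psi_r(f)\le\rho_r+\Delta_r(f)\qquad(f\in F). \tag{S11}$$

For $r\ge1$,

$$\Delta_r(f)=\sum_j\frac{y_j-x_j}2\,v_j(f)+\sum_{\theta\text{ selected in stage }r}(w-\hat w)(\theta)f(\theta).$$

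Given everything before the signs are drawn, the variables $(y_j-x_j)/2$ are independent, centered and in $[-1,1]$. The convexity comparison, (S8) and (S9) control the first sum, one layer at a time.

On $\Omega$, one layer contributes at most $t\eta'\sum_Q\sup_Q|f|$ to the second sum. For large $N$ we have $t\eta'\le\delta_{\min}/t\le\delta/t$, so Lemma 1(b) controls this term. Together,

$$\Delta_r(f)\preceq_{\mathcal E_r}\frac{CT}{t_*}\,\delta_rG_r\|f\|_{1,1}\qquad(r\ge1). \tag{S12}$$

For $r=0$, there are three contributions.

- *Moving to a vertex.* Let $n_Q$ count the main points in a cube $Q$ of side $h$. The change from $x$ to $x'$ contributes at most $B\sum_Qn_Qe_Q(f)$. Since $\mathbb E\sum n_Q^2\lesssim G_0$, its expected supremum is $\lesssim G_0^{1/2-\nu/d}$.
- *Rounding.* The partial sums of the rounding errors lie in $[-1,1]$, and their total is zero. Summation by parts bounds this contribution by the sum of the absolute increments of $g$ along the list. That sum is at most
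$$(D+2)\sum_Q\operatorname{osc}_Qg\le Ch\sum_Q\sup_Qf^\sharp\le ChG_0\|f\|_{1,1}+CG_0^{1/2-\nu/d}.$$
- *Errors in the predicted weights.* These contribute at most $\eta'\sum_{\rm main}|f(\theta_i)|$. By (S2), this is $\preceq_{\mathcal E}C\eta'L\|f\|_1$. Since $\eta'=o(h)$, the coefficient is at most $hG_0$ for large $N$.

By (S4), it follows that

$$\Delta_0(f)\preceq_{\mathcal E}C\delta_0G_0\|f\|_{1,1}. \tag{S13}$$

**Step 5: Stage 0 cancels the head.** The set $F$ is convex and weakly compact, and each objective is affine in $f$ and in $x$ separately. By the minimax theorem, we may choose $x$ after $f$.

The switches select at most $n'/2$ points, so $k/n_0\in[3/8,2/3]$. Given $f$, let $s_i=\operatorname{sign}g(\theta_i)$ on the main batch, and let $\bar s$ be their average. Then $x_i=k/n_0+(\bar s-s_i)/8$ is feasible. Hence

$$\rho_0\le\sup_{f\in F}\Big\{\sum_{\rm head}wf+\sum_{\rm aux}|g|+\Big|\sum_{\rm main}g\Big|-\frac18\sum_{\rm main}|g|\Big\}.$$

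Apply (S2) with $\Lambda=n'$ to each sum. For the head, apply it unconditionally and over all of $\mathcal B_\nu$. Each batch has at most $N$ points, so each remainder is $\lesssim\sqrt N(L^2/N)^{-\nu/d}\lesssim\mathcal E$. Using also (S5) and $N\,\mathbb Ee_\mu\lesssim\mathcal E$, we obtain

$$\sum_{\rm head}wf+\sum_{\rm aux}|g|+\Big|\sum_{\rm main}g\Big|\preceq_{\mathcal E}C(\omega+\eta')L\|f\|_1,$$

$$(B^{-2}-\omega)L\|f\|_1\preceq_{\mathcal E}\sum_{\rm main}|g|.$$

For small $\omega$ and large $N$, the negative term dominates. Therefore $\mathbb E[1_\Omega\rho_0]\lesssim\mathcal E$.

**Step 6: Overall bound.** The minimax theorem and (S11) give

$$\rho_{r+1}=\sup_F(\Psi_r-V_{r+1})\le\rho_r+\sup_F(\Delta_r-V_{r+1}).$$

Iterating,

$$\sup_F\Psi_{r_*}\le\rho_0+\sum_{r=0}^{r_*-1}\sup_F(\Delta_r-V_{r+1})+\sup_F\Delta_{r_*}.$$

We have $\delta_{r+1}G_{r+1}\ge2^{-a-d}\delta_rG_r$. For large $T$, (S10) and (S13) give $\Delta_0\preceq_{\mathcal E}V_1$. For large $t_*$, (S10) and (S12) give $\Delta_r\preceq_{\mathcal E_r+\mathcal E_{r+1}}V_{r+1}$, uniformly in $r\ge1$.

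For the last term, use (S12), the bound $\|f\|_{1,1}\lesssim1$, and

$$\delta_{r_*}G_{r_*}\le N^{2\gamma+1/4}\eta\le\mathcal E.$$

By (S4), we conclude that $\mathbb E[1_\Omega\sup_F\Psi_{r_*}]\lesssim\mathcal E$.

At the end no switch is unset, so $\Psi_{r_*}(f)=\sum_n(wf)(\theta_n^*)$. Given $\|f\|_{\mathcal H}\le1$, put $\tilde f=f-\hat\mu(f)/\hat\mu(1)$. On $\Omega$ we have $\hat\mu(1)\ge1/(2B)$ and $|\hat\mu(f)|\le C$, so $\pm\tilde f/C\in F$. Since $\sum_nw(\theta_n^*)\ge N/B$ and $Z\ge1/B$,

$$|p_N(f)-p(f)|=|p_N(\tilde f)-p(\tilde f)|\lesssim N^{-1}\sup_F\Psi_{r_*}+e_\mu.$$

Taking the supremum and then expectations gives $\mathbb E\,\mathrm{MMD}(p,p_N)\lesssim\mathcal E/N$. ∎

### B.2 Proof of Proposition 1

*The bound in $\nu<\infty$.* Divide $\Theta$ into $K$ dyadic cubes with $2N\le K\lesssim N$. Let $f$ be the sum of the $b_Q$ over cubes whose interior contains no output point. The output integrates $f$ to zero, while $p(f)\gtrsim1$ for every $w\in\mathcal W$. By (S3), the MMD is $\gtrsim N^{-s/d}=N^{-1/2-\nu/d}$.

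*The bound in $\beta$.* Fix a nonconstant $f_0\in\mathcal H$, and put $f=f_0-\int f_0u$. The MMD is at least a constant times the error in estimating $p(f)$. There is a dyadic cube $\Theta'$ on which $f\ge c_0>0$. Divide it into $K$ cubes with $2N\le K\lesssim N$, and take

$$w=1+c_2K^{-\beta/d}\sum_Q\varepsilon_Qb_Q.$$

For small $c_2$, we have $w\in\mathcal W$ and $|p(f)|\le c_0/4$.

Condition on the randomness of the method and on its observations. This fixes its estimate $Y$ of $p(f)$. At least $N$ signs belong to unvisited cubes, and they remain independent and uniform.

If $|Y|>c_0/2$, the error is at least $c_0/4$. Otherwise, write

$$|p(f)-Y|=Z^{-1}\Big|\int(f-Y)wu\Big|,\qquad Z\le2.$$

Each unseen sign has a coefficient $\gtrsim N^{-1-\beta/d}$ in this integral. For symmetric $X$ and constant $x$, we have $\mathbb E|x+X|\ge\mathbb E|X|$. Khintchine's inequality therefore gives a conditional expected error $\gtrsim N^{-1/2-\beta/d}$. ∎

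### B.3 Proof of the Lower Bound in Theorem 1

Section B.2 gives the term $N^{-1/2-\beta/d}$. If $m>c_1N$, it also gives the other term, for every $w\in\mathcal W$.

Otherwise, fix $w\in\mathcal W$ and apply Lemma 4 with $\Theta'=\Theta$ and $V=w$. The function $f=\sum_Q\operatorname{sign}(S_Q)\psi_Q$ satisfies

$$p(f)=0,\qquad p_N(f)\ge\frac1{BN}\sum_Q|S_Q|.$$

By (S3),

$$\mathbb E\,\mathrm{MMD}(p,p_N)\gtrsim K^{-s/d}N^{-1}\sqrt{NK}\asymp N^{-1/2}m^{-\nu/d}.\qquad∎$$

### B.4 Proof of Theorem 2

By Theorem 1, it remains to prove the bound $N^{-1/2}m^{-\beta/d}$. If $m>c_1N$, it follows from Section B.2.

Otherwise, take $f$ and $\Theta'$ from the second part of Section B.2. Apply Lemma 4 with $V=f$, and let

$$w=1+c_2K^{-\beta/d}\sum_Q\varepsilon_Q\psi_Q.$$

For small $c_2$, this lies in $\mathcal W$. For every choice of signs, $p(f)=0$ and

$$|p_N(f)|\ge\frac1{2N}\Big|\sum_nf(\theta_n^*)+c_2K^{-\beta/d}\sum_Q\varepsilon_QS_Q\Big|.$$

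The points chosen by a blind strategy are independent of the signs. Khintchine's inequality, Cauchy–Schwarz and Lemma 4 give

$$\mathbb E|p_N(f)|\gtrsim N^{-1}K^{-\beta/d}K^{-1/2}\,\mathbb E\sum_Q|S_Q|\gtrsim N^{-1/2}m^{-\beta/d}.\qquad∎$$

### B.5 Proof of Corollary 1

By Theorem 1, the benchmark rate is attained exactly when $m\gtrsim N^{\beta/\nu}$. This gives part 1.

For part 2, note that $m\ge N^{\min(2\epsilon,1)}$. Choose a finite $\nu'>1$ with $\nu'\min(2\epsilon,1)\ge\beta$. Apply Theorem 1 with $\nu'$, and use the embedding of the Gaussian space in $H^{\nu'+d/2}(\Theta)$.

By Theorem 2, a blind strategy needs $m\gtrsim N$. This gives part 3. ∎

### B.6 Proof of Theorem 3

The variables $\Phi(\theta_i)$ are bounded and centered. For every strategy,

$$\sqrt N\,\mathrm{MMD}(p,p_N)=\frac{N^{-1/2}\big\|\sum_{i\le N+M}\Phi(\theta_i)-\sum_{\theta\in\text{final pool}}\Phi(\theta)\big\|_{\mathcal H}}{(NZ)^{-1}\sum_nw(\theta_n^*)}. \tag{S14}$$

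The denominator is bounded below and tends to one in probability. The numerator is bounded in $L^2$, so the ratio is uniformly integrable.

*Lower bound.* The sum over the final pool lies in $M\mathcal K$. The central limit theorem in $\mathcal H$ and Fatou's lemma give the claimed bound.

*Attainment.* Select the first $N'=N-\lceil N^{3/4}\rceil$ proposals in order. Form $\hat\mu$ as in Section 5.1, now with $\hat w$ the nearest-neighbor interpolant on $\theta_1,\dots,\theta_n$. Continuity gives $\|\hat w-w\|_\infty=o_P(1)$.

Put $\hat Z=\hat\mu(1)$, and let $\hat\kappa_p\in\mathcal H$ represent $\hat\mu/\hat Z$. The variance calculation in Lemma 3 shows that $\hat Z-Z$ and $\|\hat\kappa_p-\kappa_p\|_{\mathcal H}$ are $o_P(N^{-1/2})$. If $\hat Z\le0$, an event of vanishing probability, finish arbitrarily. Otherwise the strategy can compute

$$\hat{\mathbb G}=\frac1{\hat Z\sqrt N}\sum_{i\le N'}w(\theta_i)\big(\kappa(\cdot,\theta_i)-\hat\kappa_p\big).$$

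This equals $\mathbb G_N+o_P(1)$, where $\mathbb G_N=N^{-1/2}\sum_{i\le N'}\Phi(\theta_i)$. Let $\hat\Phi$ be $\Phi$ with $\hat w,\hat Z,\hat\kappa_p$ substituted. It converges to $\Phi$ uniformly, in probability.

Divide $\Theta$ into $J\asymp N^{1/8}$ equal cubes with centers $z_j$. Choose nonnegative integers $k_j$ with sum $M-1$ that minimize

$$\Big\|\hat{\mathbb G}-N^{-1/2}\sum_jk_j\hat\Phi(z_j)\Big\|_{\mathcal H}.$$

Since $\Phi$ is uniformly continuous and $J=o(\sqrt N)$, the minimum is $\operatorname{dist}(\mathbb G_N,\lambda\mathcal K)+o_P(1)$.

At each remaining step, select a point from a cube $j$ that holds more than $k_j$ pool points. Such a cube exists because the pool has $M$ points. Once a cube holds $k_j$ points, its count never falls below $k_j$.

With probability tending to one, every cube receives $\gtrsim N^{5/8}\gg M$ arrivals before the last selection. On that event, the $M-1$ points left after the last selection comprise exactly $k_j$ in each cube. Their $\Phi$-sum is $\sum_jk_j\hat\Phi(z_j)+o_P(\sqrt N)$.

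Also $\sum_{N'<i\le N+M}\Phi(\theta_i)=O_P(N^{3/8})$. Hence (S14) equals $\operatorname{dist}(\mathbb G_N,\lambda\mathcal K)+o_P(1)$. The central limit theorem and uniform integrability show that its mean tends to $\Gamma(\lambda)$.

*Large $\lambda$.* Suppose $\langle f,\Phi(\theta)\rangle\le0$ for all $\theta$. This continuous function has mean zero under $u$, so it vanishes identically. By the bipolar theorem, the closure of $\bigcup_\lambda\lambda\mathcal K$ is the closed span of $\Phi(\Theta)$. That span contains $\mathbb G$ almost surely.

Since $0\in\mathcal K$, the distance from $\mathbb G$ to $\lambda\mathcal K$ decreases to zero and is at most $\|\mathbb G\|_{\mathcal H}$. Dominated convergence gives $\Gamma(\lambda)\to0$. ∎
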